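# Shortening Refutations of Logic Programs by Strong Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how far rewriting under strong equivalence can shorten the proof that a propositional logic program has no answer set. Proofs are resolution refutations from the completion and the loop formulas, with variables for rule bodies, which is a best-case model of clause-learning solvers. We classify all the *k-m-n* steps of Lin and Chen, which replace $m$ rules by $n$ rules in the presence of $k$ others. Fix $k,m,n$, and consider polynomial-size sequences of steps that introduce no locally redundant rule. On normal programs they can give an exponential gain if $m,n\ge1$, $k+m\ge2$ and $k+n\ge3$, and give at most a polynomial gain otherwise. On disjunctive programs the condition is $m,n\ge1$ and $k+n\ge2$. If redundant rules may be introduced, then adding tautologies is, up to a polynomial, as powerful as all steps on a bounded number of rules together. Finally, we determine up to a polynomial the best result of unrestricted replacement, even with auxiliary atoms.

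## 1. Introduction

In this paper we ask which strongly equivalent replacements can make a logic program substantially easier for an answer set solver.

Strong equivalence (Lifschitz, Pearce, & Valverde, 2001) lets us rewrite part of a program without looking at the rest, and a main reason for studying it has been to speed up the computation of answer sets (Eiter, Fink, Tompits, & Woltran, 2004). With this aim, Lin and Chen (2007) posed the *k-m-n* problems and found exact conditions for the cases 0-1-0, 1-1-0, 0-1-1, 2-1-0, 0-2-1 and 0-2-2. Wong (2008) then gave a complete calculus, and Zhang, Zhang, Feng, and Wang (2020) automated the search for conditions. These results tell us which replacements are correct, but not what a solver can gain from them.

Such questions can be studied through the length of shortest proofs. Anger, Gebser, Janhunen, and Schaub (2006) and Gebser and Schaub (2013) showed that branching on rule bodies can shorten tableau proofs exponentially. The work closest to ours is that of Järvisalo and Oikarinen (2008), who showed that adding redundant rules can do the same. Their proofs are tree-like, so they do not model clause learning. Their added rules define new atoms, so they do not preserve strong equivalence.

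We measure a propositional program without answer sets by its shortest resolution refutation from its completion and loop formulas. For this measure we obtain three results.

1. For every fixed $k,m,n$, we decide whether polynomial-size sequences of *k-m-n* steps that introduce no locally redundant rule can give more than a polynomial gain (Theorem 4). On normal programs, none of the six cases of Lin and Chen can. Deleting a body literal in the presence of two other rules can give an exponential gain.
2. When redundant rules may be introduced, steps on a bounded number of rules are worth, up to a polynomial, exactly as much as variables for arbitrary conjunctions of literals. Adding tautologies already achieves this (Theorems 1 and 2).
3. The best result of unrestricted replacement is determined, up to a polynomial, by the program size and the least number of loop formulas needed to refute the original program (Theorem 5). For the usual Hamiltonian circuit program, this gives an exponential lower bound that holds for every strongly equivalent program.

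Section 2 reviews the semantics, and Section 3 states the problem. Section 4 proves general simulation theorems, which Section 5 uses for the classification. Section 6 turns to program simplification and unrestricted replacement, and Section 7 concludes.

## 2. Answer Set Programming

A *rule* $r$ has the form $Hd_r\leftarrow Ps_r,\mathit{not}\ Ng_r$, where the three parts are finite sets of atoms. It is *normal* if $|Hd_r|\le1$, so constraints are normal. A *program* $P$ is a finite set of rules. Its set of atoms is $At(P)$, and its size $\|P\|$ is the sum of the numbers $\|r\|=1+|Hd_r|+|Ps_r|+|Ng_r|$. We work in a finite language $L$ containing all atoms under discussion, and identify its subsets with truth assignments.

A *term* $t$ is a set of literals, read as a conjunction, and $\neg t$ is the clause of their complements. The *body* and the *clause* of $r$ are
$$B_r=Ps_r\cup\{\neg p: p\in Ng_r\},\qquad C_r=\neg B_r\vee\bigvee Hd_r .$$
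A *model* of $P$ is a set of atoms satisfying $C_r$ for all $r\in P$. A pair $(H,T)$ with $H\subseteq T$ is an *SE-model* of $P$ if $T$ is a model of $P$ and no $r\in P$ has
$$Ps_r\subseteq H,\qquad Ng_r\cap T=\emptyset,\qquad Hd_r\cap H=\emptyset. \tag{1}$$
A model $T$ is an *answer set* if there is no SE-model $(H,T)$ with $H\ne T$.

Programs $P$ and $Q$ are *strongly equivalent*, written $P\simeq_{se}Q$, if $P\cup R$ and $Q\cup R$ have the same answer sets for every program $R$. This holds iff they have the same SE-models (Lifschitz et al., 2001; Turner, 2003). We write $W\models_{se}r$ if every SE-model of $W$ is one of $\{r\}$.

Lin and Chen (2007, Theorems 5 and 6) showed that $\emptyset\models_{se}r$ iff $Ps_r\cap(Hd_r\cup Ng_r)\ne\emptyset$. We call such a rule a *tautology*. They also showed that for every other rule $r$,
$$\{q\}\models_{se}r\quad\text{iff}\quad B_q\subseteq B_r\ \text{ and }\ Hd_q\subseteq Hd_r\cup Ng_r. \tag{2}$$

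A rule $r$ is *external* to a set $U$ of atoms if $Hd_r\cap U\neq\emptyset$ and $Ps_r\cap U=\emptyset$. Put
$$B_r^U=B_r\cup\{\neg h:h\in Hd_r\setminus U\}.$$
The following link between SE-models and external support is known (Lee, 2005; Gebser, Schaub, Tompits, & Woltran, 2008).

**Lemma 1** *Let $T$ be a model of $P$. Then $(T\setminus U,T)$ is an SE-model of $P$ iff $T$ falsifies $B_r^U$ for every $r\in P$ external to $U$.*

**Proof:** For $H=T\setminus U$, condition (1) says that $T$ satisfies $B_r^U$ and $Ps_r\cap U=\emptyset$. In that case $Hd_r\cap U\neq\emptyset$, because $T$ satisfies $C_r$. □

We call $U$ *unfounded in* $T$ if $U\cap T\ne\emptyset$ and $(T\setminus U,T)$ is an SE-model. Thus a model is an answer set iff no set is unfounded in it.

## 3. The Problem

**Definition 1** *A k-m-n* step *changes a program $R\cup W$ into $R\cup W'$, where*
$$W=K\cup X,\quad W'=K\cup Y,\quad |K|\le k,\quad |X|\le m,\quad |Y|\le n,\quad W\simeq_{se}W'.$$
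*Its* width *is $k+m+n$. It is* proper *if no rule $r\in W'\setminus W$ has $W'\setminus\{r\}\models_{se}r$. A* rewriting *from $P$ to $Q$ is a sequence of programs $P=P_0,P_1,\dots,P_N=Q$, each obtained from the previous one by a step. It has* width *$w\geq1$ if all its steps have width at most $w$. Its* size *is $N+\|P_0\cup\dots\cup P_N\|$.*

Properness is what we meant by introducing no locally redundant rule. Steps may use new atoms, and need not make the program smaller.

We now define the cost of solving. For each term $t$ take a new variable $[t]$, its *name*. The *definition* of $t$ consists of the clauses
$$[t]\vee\neg t,\qquad\qquad \neg[t]\vee\ell\quad(\ell\in t).$$
For $u\in U\subseteq L$, the *loop clause* $\Lambda_P(U,u)$ is
$$\neg u\vee\bigvee\{[B_r^U]: r\in P\text{ is external to }U\}.$$
The *terms of $P$* are the bodies $B_r$ of its rules and the terms $B_r^U$ with $r\in P$ external to $U$. The terms of a normal program are just its bodies.

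A *derivation* is a sequence of clauses, each an axiom or a logical consequence of at most two earlier clauses. Its *length* is the number of clauses, and it is a *refutation* if it ends with the empty clause.

**Definition 2** *Let $P$ have no answer set. The* axioms of $P$ *are the clauses of its rules, its loop clauses, and the definitions of its terms. The least length of a refutation from these axioms is $s(P)$. The least length when the definitions of all terms are allowed as axioms is $s^*(P)$.*

These refutations exist by Lemma 1. Whenever we write $s(P)$ or $s^*(P)$, we assume that $P$ has no answer set.

For normal programs, the axioms are essentially the completion and the loop formulas of Lin and Zhao (2004), in the form used by conflict-driven solvers and their proof logs (Gebser, Kaufmann, & Schaub, 2012; Alviano et al., 2019). As in Lee (2005), $U$ need not be a loop. Learned clauses are obtained by resolution. So, up to a polynomial, $s(P)$ bounds from below the time of any solver that works by propagation and learning from these clauses. Other reasoning tasks fit the same measure: proving a cautious consequence, or that a list of answer sets is complete, means refuting the program with some constraints added.

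For disjunctive programs, we have the loop formulas of Lee and Lifschitz (2003) with a name for each disjunct. A solver that uses only weaker consequences of them obeys our lower bounds, but need not obey our simulations.

We use three routine facts.

- A consequence of two clauses is valid, or contains one of them or a resolvent of them. So any refutation can be turned into an ordinary resolution refutation that is no longer and uses no other axioms. In such a refutation every variable occurs in one of the axioms used.
- Substituting literals or truth values for variables preserves inferences.
- The values $s(P)$ and $s^*(P)$ do not depend on $L\supseteq At(P)$. Indeed, set each extra atom $z$ to false, set $[t]$ to false if $z\in t$, and replace it by $[t\setminus\{\neg z\}]$ otherwise. Every axiom becomes true or remains an axiom.

Our problem is the following. Given a rewriting of size $M$ from $P$ to $Q$, how much smaller than $s(P)$ can $s(Q)$ be?

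## 4. Some General Theorems

We begin with a standard fact about resolution.

**Lemma 2** *If a clause $C$ follows from at most $d\ge1$ clauses, then it can be derived from them with fewer than $2^d$ inferences.*

**Proof:** One inference suffices if $d\le2$ or $C$ is valid. Otherwise, suppose that no variable outside $C$ occurs with both signs in the premises. Falsify $C$, and satisfy all literals of the premises on the other variables. Some premise is now false, so it is contained in $C$, and again one inference suffices.

If a variable $x$ outside $C$ does occur with both signs, then $C\vee x$ follows from the premises without $\neg x$, and $C\vee\neg x$ from those without $x$. By induction, $2(2^{d-1}-1)+1$ inferences suffice. □

**Lemma 3** *Let $W\models_{se}r$ and $|W|\le w$.*

*(a) $C_r$ can be derived from the clauses of $W$ with fewer than $2^w$ inferences.*

*(b) If $r$ is external to $U$, then*
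$$\neg[B_r^U]\vee\bigvee\{[B_q^U]:q\in W\text{ is external to }U\} \tag{3}$$
*can be derived with at most $4^w+\|r\|$ inferences from the clauses of $W$ and the definitions of the terms named in (3).*

**Proof:** If $T$ is a model of $W$, then $(T,T)$ is an SE-model of $W$, so $T$ satisfies $C_r$. Lemma 2 gives (a).

For (b), let $E$ be (3) with $\neg[B_r^U]$ replaced by the clause $\neg B_r^U$. We claim that $E$ follows from the clauses of $W$ and the clauses $[B_q^U]\vee\neg B_q^U$ for external $q\in W$. A counterexample would give a model $T$ of $W$ that satisfies $B_r^U$ and none of these $B_q^U$. By Lemma 1, $(T\setminus U,T)$ would be an SE-model of $W$ but not of $\{r\}$, which is impossible.

There are at most $2w$ premises, so Lemma 2 derives $E$ with fewer than $4^w$ inferences. Resolving with $\neg[B_r^U]\vee\ell$ for each $\ell\in B_r^U$ gives (3). □

**Theorem 1** *If there is a rewriting of width $w$ and size $M$ from $P$ to $Q$, then*
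$$s^*(P)=O(4^wM^3\,s(Q)).$$
*The refutation of $P$ can be chosen to name only terms of programs in the rewriting.*

**Proof:** Let step $i$ replace $W_i$ by $W_i'$. Going through the steps in order, derive the clause of every rule in the rewriting by Lemma 3(a). This takes at most $2^wM$ inferences and uses no names.

Take a shortest resolution refutation of $Q$. Its definitions are available as axioms, so only its loop clauses remain to be derived. To obtain $\Lambda_Q(U,u)$, start from the axiom $\Lambda_P(U,u)$ and derive $\Lambda_{P_i}(U,u)$ for $i=1,\dots,N$.

A name that occurs in $\Lambda_{P_{i-1}}(U,u)$ but not in $\Lambda_{P_i}(U,u)$ is $[B_r^U]$ for some $r\in W_i$ external to $U$. Since $W_i'\models_{se}r$, Lemma 3(b) gives a clause consisting of $\neg[B_r^U]$ and names from $\Lambda_{P_i}(U,u)$. Resolve away all such names, and then weaken the result to $\Lambda_{P_i}(U,u)$.

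There are at most $M$ steps and at most $M$ such names per step. Each name costs $O(4^w+M)$ inferences, and there are at most $s(Q)$ loop clauses to derive. □

Theorem 1 also covers the complete calculus of Wong (2008). Its only inference rule with more than two premises derives
$$\textstyle r:\quad \bigcup_i A_i\leftarrow\bigcup_i G_i,\ \mathit{not}\,(A\cup D\cup\bigcup_i D_i)$$
from $q_0=(A\leftarrow x_1,\dots,x_d,\mathit{not}\,D)$ and the rules $q_i=(A_i\leftarrow G_i,\mathit{not}\,x_i,\mathit{not}\,D_i)$, $1\le i\le d$. Here $C_r$ follows by $d$ resolutions. So does the clause $E$ in the proof of Lemma 3. Indeed, $E\vee\neg x_1\vee\dots\vee\neg x_d$ contains $C_{q_0}$. The clause $E\vee x_i$ contains $C_{q_i}$ if $A_i\cap U=\emptyset$, and contains $[B_{q_i}^U]\vee\neg B_{q_i}^U$ otherwise. Hence steps that add or delete $r$ in the presence of these premises need not be counted in the width.

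Theorem 1 has a converse, which needs only the 0-1-0 condition used backwards.

**Theorem 2** *To any program $P$ without answer sets one can add normal tautologies over $At(P)$, of total size $O(\|P\|^2s^*(P))$, so that the resulting program $Q$ has $s(Q)=O(\|P\|\,s^*(P))$.*

**Proof:** Let $L=At(P)$, and let $\pi$ be a resolution refutation witnessing $s^*(P)$. Let $\mathcal T$ be the set of terms named in $\pi$ that are not terms of $P$. Each has a defining clause in $\pi$, so $|\mathcal T|\le s^*(P)$.

For every $a\in L$ and $t\in\mathcal T$, add the rule with head $a$ and body $t\cup\{a\}$. These rules are tautologies and are external to no set, so the loop clauses do not change.

Fix $a$. In $\pi$, replace $[t]$ by $[t\cup\{a\}]$ for all $t\in\mathcal T$, and add $\neg a$ to every clause. Inferences remain correct, and every axiom becomes a clause containing an axiom of $Q$. Thus $\neg a$ has a derivation of length at most $2s^*(P)$.

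The empty set is not a model of $P$, for it would be an answer set. So some $C_r$ has only positive literals. Resolving it with the clauses $\neg a$ completes the refutation. □

For bounded width, then, the least total cost $M+s(Q)$ of rewriting and refuting is polynomially related to $\|P\|+s^*(P)$. Up to a polynomial, a local step can help only through the new terms that it names. We next identify steps whose new terms do not help.

**Definition 3** *A step from $W$ to $W'$ is* covered *if every term of $W'$ either is a term of $W$, or is equivalent in the models of $W$ to a disjunction, possibly empty, of bodies of rules of $W$.*

**Theorem 3** *If there is a rewriting of width $w$ and size $M$ from $P$ to $Q$ in which every step is covered, then*
$$s(P)=O(16^wM^6\,s(Q)).$$

**Proof:** Let $\rho$ be the refutation from Theorem 1, made into an ordinary resolution refutation. Call a term of some $P_i$ *foreign* if it is not a term of $P$. We remove the names of foreign terms from $\rho$. As before, the clauses of all rules in the rewriting can be derived without names.

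For a term $t$ of $P$, put $S(t)=\{t\}$. For a foreign term $t$, let $P_i$ be the first program having $t$ as a term. Then $t$ is a term of $W_i'$ and not of $W_i$. So in the models of $W_i$ it is equivalent to a disjunction $t_1\vee\dots\vee t_e$ of $e\le w$ bodies from $W_i\subseteq P_{i-1}$. Put
$$S(t)=S(t_1)\cup\dots\cup S(t_e).$$
This is a recursion on $i$. The set $S(t)$ consists of terms of $P$ that are bodies in the rewriting, so $|S(t)|\le M$.

Following the same recursion, we derive from the axioms of $P$ the clauses
$$\neg t\vee\bigvee_{v\in S(t)}[v], \tag{4}$$
$$\neg[v]\vee\ell\qquad(v\in S(t),\ \ell\in t). \tag{5}$$
For a term of $P$ these are axioms. For a foreign term, (4) follows from the clauses of $W_i$ and the clauses (4) for $t_1,\dots,t_e$. These are at most $2w$ premises, so Lemma 2 applies. For (5), choose $c$ with $v\in S(t_c)$. The clause $\neg t_c\vee\ell$ follows from the clauses of $W_i$. Derive it by Lemma 2, and resolve it with the clauses (5) for $t_c$ and $v$.

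Each foreign term thus costs $O(4^wM^3)$ inferences. We need only the foreign terms that are named in $\rho$ or are bodies, and there are at most $|\rho|+M$ of them.

Now, for every foreign $t$, replace in $\rho$ the literal $[t]$ by $\bigvee_{v\in S(t)}[v]$, and the literal $\neg[t]$ by the clause $\neg t$. The axioms of $P$ are unchanged. The defining clauses of a foreign term become (4) or valid clauses. A resolution on a variable other than a foreign name remains a correct inference.

A resolution on a foreign name $[t]$ now has premises $D\vee\bigvee_{v\in S(t)}[v]$ and $D'\vee\neg t$, and conclusion $D\vee D'$. From the second premise and (5), derive $D'\vee\neg[v]$ for each $v\in S(t)$. Resolve these clauses with the first premise, and weaken if necessary. This takes $O(M^2)$ inferences.

The total length is $O((|\rho|+M)4^wM^3)$, which gives the bound. □

## 5. Classifying the k-m-n Steps

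We first show that certain proper steps are always covered, and then that all remaining types allow an exponential gain. The first two subsections use the following lemma.

**Lemma 4** *Suppose that $V\models_{se}r$, that $r$ is not a tautology, and that $L\setminus Ng_r$ is a model of $V$. Then some $q\in V$ has $B_q\subseteq B_r$ and $Hd_q\cap Ps_r=\emptyset$.*

**Proof:** The pair $(Ps_r,L\setminus Ng_r)$ is not an SE-model of $\{r\}$, hence not of $V$. So some $q\in V$ satisfies (1) for this pair, and this is the claim. □

### 5.1 The k-m-0, k-0-n and 0-m-1 Steps

**Lemma 5** *A proper step with $n=0$, $m=0$, or $k+n\le1$ is covered.*

**Proof:** There is nothing to prove unless $W'\setminus W$ contains a rule $r$. This is impossible if $n=0$. If $m=0$, then $W\subseteq W'\setminus\{r\}$ and $W\models_{se}r$, contrary to properness. So $k+n\le1$ and $W'=\{r\}$. By properness, $r$ is not a tautology.

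Let $t$ be a term of $W'$. If no model of $W$ satisfies $t$, take the empty disjunction. Otherwise let $T$ be such a model. It contains some $h\in Hd_r$, and $h\notin Ng_r$. So $L\setminus Ng_r$ is a model of $\{r\}$, and hence of $W$.

Lemma 4 gives $q\in W$ with $B_q\subseteq B_r$ and $Hd_q\cap Ps_r=\emptyset$. This $q$ is not a tautology, and $\{r\}\models_{se}q$. By (2),
$$B_q=B_r\quad\text{and}\quad Hd_r\subseteq Hd_q\cup Ng_q.$$
If $t=B_r$, we are done. If $t=B_r^U$, then $h\in U$, because $T$ satisfies $t$. The set $U'=Hd_q\setminus(Hd_r\setminus U)$ contains $h$ and is disjoint from $Ps_q$, so $q$ is external to it. Every atom of $Hd_r\setminus Hd_q$ is already negated in $B_q$, so $B_q^{U'}=t$. Thus $t$ is a term of $W$. □

### 5.2 Small Steps on Normal Rules

**Lemma 6** *A proper step in which $W$ and $W'$ are normal is covered if $k+m\le1$ or $k+n\le2$.*

**Proof:** Let $r\in W'\setminus W$. We may assume that some model of $W$ satisfies $B_r$. Then $r$ has a head atom $h\notin Ng_r$. Call a rule $q$ an *$h$-rule* if it is not a tautology, $Hd_q=\{h\}$, and $h\notin Ng_q$. By properness, $r$ is an $h$-rule.

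If a rule of $W\cup W'$ is external to $\{h\}$ but is not an $h$-rule, its body is false in all models of $W$. Lemma 1 with $U=\{h\}$ therefore shows that in these models
$$\bigvee\{B_q:q\text{ is an $h$-rule of }W\}\ \equiv\ \bigvee\{B_q:q\text{ is an $h$-rule of }W'\}. \tag{6}$$
If $r$ is the only $h$-rule of $W'$, this is the required equivalence.

Suppose that $W'$ has another $h$-rule. If $|W'|\le2$, then $W'$ consists of $h$-rules. If $|W|\le1$, then $W$ consists of one $h$-rule, since some model satisfies the right side of (6). In both cases, every set containing $h$ is a model of $W$ and of $W'$.

Let $p$ be an $h$-rule of either program. By Lemma 4, the other program has a rule $q$ with $B_q\subseteq B_p$ and $Hd_q\cap Ps_p=\emptyset$. The model $Ps_p\cup\{h\}$ satisfies $B_q$, so $Hd_q=\{h\}$, and $q$ is an $h$-rule.

Applying this twice gives $h$-rules $q\in W$ and $r'\in W'$ with $B_{r'}\subseteq B_q\subseteq B_r$. By (2), $\{r'\}\models_{se}r$, so $r'=r$ by properness. Hence $B_r=B_q$ is a term of $W$. □

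### 5.3 The 2-1-1, 1-1-2, 1-1-1 and 0-1-2 Steps

Segerlind, Buss, and Impagliazzo (2004) proved that the proof system Res(2) is exponentially stronger than resolution. Res(2) is polynomially equivalent to resolution with definitions of two-literal terms (Atserias & Bonet, 2004). So there are $\varepsilon>0$ and, for infinitely many $j$, unsatisfiable sets of clauses $F_j$ of size polynomial in $j$ such that:

- every resolution refutation of $F_j$ has length at least $2^{j^\varepsilon}$;
- $F_j$ has a refutation of polynomial length once we add the definitions of all terms $\{\ell_1,\ell_2\}$ on two different variables.

Let $F$ be an unsatisfiable set of clauses. Its set of variables may include *spare* variables, which occur in no clause. The program $\Pi(F)$ has, for every variable $x$, the rules
$$x\leftarrow\mathit{not}\,\bar x,\qquad \bar x\leftarrow\mathit{not}\,x,\qquad \leftarrow x,\bar x,$$
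where $\bar x$ is a new atom. For every $D\in F$, it also has the constraint whose clause is $D$. No program containing $\Pi(F)$ has an answer set.

**Lemma 7** *Let $G$ be a program over the atoms of $\Pi(F)$. Replace each $\bar x$ by $\neg x$, and each spare variable by a truth value. Suppose that this makes every clause of $G$ true, and every term of $G$ equivalent to a literal or a truth value. Then $F$ has a resolution refutation of length at most $s(\Pi(F)\cup G)$.*

**Proof:** Extend the substitution to names. If a term has become equivalent to a literal or a truth value, replace its name accordingly. Its defining clauses become valid. Every other term of $\Pi(F)\cup G$ is the body of the constraint for some $D\in F$. Replace its name by false, so that its defining clauses become true or equal to $D$.

Each rule clause becomes valid or a member of $F$. Every atom $u$ has a rule $u\leftarrow\mathit{not}\,u'$, which is external to every set containing $u$, and $[\{\neg u'\}]$ has the same image as $u$. So all loop clauses become valid. A refutation of $\Pi(F)\cup G$ thus becomes a refutation of $F$. □

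By a *pair* we mean an ordered pair $(p,q)$ with $p\in\{x,\bar x\}$ and $q\in\{x',\bar x'\}$, where $x$ and $x'$ are different variables occurring in $F_j$.

**Lemma 8** *Let $Q\supseteq\Pi(F_j)$. Suppose that $\{p,q\}$ is a body in $Q$ for every pair, or that $\{p,\neg q\}$ is a body in $Q$ for every pair. Then $s(Q)$ is bounded by a polynomial in $j$.*

**Proof:** The clauses $x\vee\bar x$ and $\neg x\vee\neg\bar x$ are axioms of $Q$. Given four such clauses, each term $\{\ell_1,\ell_2\}$ is equivalent to a two-literal body $t$ of $Q$. In the short refutation of $F_j$, replace its name by $[t]$. Each of its defining clauses then follows from seven axioms of $Q$, and Lemma 2 derives it with a constant number of inferences. □

Now consider the following steps.

| Type | Kept | Removed | Added |
|---|---|---|---|
| 2-1-1 | $(h\leftarrow p,\mathit{not}\,z)$, $(\leftarrow y,z)$ | $h\leftarrow p,q,\mathit{not}\,y$ | $h\leftarrow p,q$ |
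| 1-1-2 | $\leftarrow q,z$ | $h\leftarrow p$ | $(h\leftarrow p,\mathit{not}\,q)$, $(h\leftarrow p,\mathit{not}\,z)$ |
| 1-1-1 | $h;z\leftarrow p$ | $h\leftarrow p,q,z$ | $h\leftarrow p,q$ |
| 0-1-2 | none | $h\leftarrow p$ | $(h\leftarrow p,q)$, $(h;q\leftarrow p)$ |

**Lemma 9** *Each row is a proper step. For each row, there is a rewriting by instances of that row from a program $P^j$ to a program $Q^j$ such that its size and $s(Q^j)$ are polynomial in $j$, while $s(P^j)\ge2^{j^\varepsilon}$. For the first two rows all programs involved are normal.*

**Proof:** In the first row, the added rule entails the removed one by (2). Conversely, let $(H,T)$ be an SE-model of the old rules with $p,q\in H$. One of $y,z$ is outside $T$, so $h\in H$. This includes the case $H=T$, so the old rules entail the new one. The second row is checked in the same way, with $q,z$ in place of $y,z$. In the last two rows, the two sides have no negation and have the same models, so they have the same SE-models.

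For properness, each added rule is false in some model of the other rules of $W'$. For the six added rules, in order, such models are $\{p,q,z\}$, $\{p,z\}$, $\{p,q\}$, $\{p,q,z\}$, $\{p,q\}$ and $\{p\}$.

Fix a row, and give every pair $(p,q)$ its own spare variables $h,y,z$. Let $P^j$ consist of $\Pi(F_j)$ and the kept and removed rules for all pairs. Set every $h$ and $y$ to true, and every $z$ to false. This satisfies the clauses of these rules, and makes each of their terms equivalent to $p$ or to false. In the third row this includes the terms $\{p,\neg h\}$ and $\{p,\neg z\}$. By Lemma 7, $s(P^j)\ge2^{j^\varepsilon}$.

Perform the step once for each pair to obtain $Q^j$. Lemma 8 bounds $s(Q^j)$. □

### 5.4 All k-m-n Steps

**Theorem 4 (The k-m-n steps)** *Consider rewritings within the class of normal programs, or within the class of all programs. Call the type k-m-n* productive *if $m\ge1$, $n\ge1$, and*

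- *$k+m\ge2$ and $k+n\ge3$, for normal programs;*
- *$k+n\ge2$, for all programs.*

*(a) If a rewriting of width $w$ and size $M$ from $P$ to $Q$ uses only proper steps of types that are not productive, then $s(P)=O(16^wM^6s(Q))$.*

*(b) For every productive type and infinitely many $j$, there is a rewriting by proper steps of that type from some $P$ to some $Q$ such that its size and $s(Q)$ are polynomial in $j$, while $s(P)\ge2^{j^\varepsilon}$.*

**Proof:** Part (a) follows from Lemmas 5 and 6 and Theorem 3.

For (b), a step of one type is also a step of every componentwise larger type. A 1-1-2 step is also a 0-2-3 step, since its kept rule can be counted as both removed and added.

A type that is productive for normal programs is at least 2-1-1 if $k\ge2$, at least 1-1-2 if $k=1$, and at least 0-2-3 if $k=0$. A type that is productive for all programs is at least 1-1-1 if $k\ge1$, and at least 0-1-2 if $k=0$. Now apply Lemma 9. □

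The exponential dependence on $w$ in (a) is necessary. Urquhart (1987) gave sets $F$ of $d$ clauses of bounded length whose resolution refutations have length $2^{\Omega(d)}$. Let $P=\Pi(F)\cup\{\leftarrow\mathit{not}\,h\}$ with $h$ spare. Lemma 7, with $h$ true, gives $s(P)=2^{\Omega(d)}$. The constraints for $F$ have no model, so a single $d$-1-0 step deletes $h\leftarrow\mathit{not}\,\bar h$. After this step, both $h$ and $\neg h$ are axioms.

## 6. Program Simplification

Lin and Chen proposed their conditions as simplification rules. Theorem 4 shows what such rules can do to the length of refutations.

**Corollary 1** *A rewriting of size $M$ by proper 0-1-0, 1-1-0, 2-1-0, 0-1-1 and 0-2-1 steps decreases $s$ by a factor of at most $O(M^6)$. For normal programs, proper 0-2-2 steps may be included. For disjunctive programs, proper 0-2-2 steps can decrease $s$ exponentially.*

Polynomial savings may well matter in practice. For larger gains, the first and third rows of our table show that deleting *literals* can achieve what deleting *rules* by steps of bounded width cannot. Deleting rules can even do exponential harm.

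**Corollary 2** *There are normal programs, of size polynomial in $j$, for which deleting tautologies increases $s$ from a polynomial in $j$ to at least $2^{j^\varepsilon}$.*

**Proof:** Add to $\Pi(F_j)$ the tautology $p\leftarrow p,q$ for every pair. Apply Lemma 8 to this program, and Lemma 7 to $\Pi(F_j)$. □

Theorem 1 also limits the productive steps. Let $PHP_j$ be the clauses saying that $j+1$ pigeons sit in $j$ holes with no hole shared.

**Corollary 3** *There is $\delta>0$ such that, for large $j$, every rewriting of width $w$ and size $M$ from $\Pi(PHP_j)$ to a program $Q$ has $4^wM^3s(Q)\ge2^{j^\delta}$.*

**Proof:** Take a resolution refutation witnessing $s^*(\Pi(PHP_j))$. Replace each name by its conjunction and each $\bar x$ by $\neg x$. Resolutions become cuts. Each axiom becomes a clause of $PHP_j$ or has a short proof of constant depth; in particular, a loop clause now contains complementary literals.

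This gives a constant-depth Frege refutation of $PHP_j$ whose size is polynomial in $j$ and $s^*(\Pi(PHP_j))$. Such refutations have size $2^{j^{\Omega(1)}}$ (Pitassi, Beame, & Impagliazzo, 1993; Krajíček, Pudlák, & Woods, 1995). Apply Theorem 1. □

We now drop all restrictions on how the new program is found, and allow auxiliary atoms. The following is a form of strong equivalence with projection (Eiter, Tompits, & Woltran, 2005).

**Definition 4** *Let $A=At(P)$. A program $Q$ is a* replacement *for $P$ if, for every program $R$ over $A$, disjunctive or not, the answer sets of $P\cup R$ are exactly the sets $X\cap A$ with $X$ an answer set of $Q\cup R$.*

Every program strongly equivalent to $P$ is a replacement for $P$. If $P$ has no answer set, let $\lambda(P)$ be the least size of a family of subsets of $A$ that contains an unfounded set for every model $T\subseteq A$ of $P$.

**Theorem 5** *Let $P$ have no answer set.*

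*(a) Every replacement $Q$ for $P$ has $s(Q)\ge s^*(Q)\ge\lambda(P)$.*

*(b) Some replacement $Q$, obtained by adding normal rules to $P$, has $\|Q\|+s(Q)=O((\lambda(P)+1)\|P\|^2)$.*

**Proof:** (a) Fix a refutation of $Q$ that may use all definitions. For each loop clause in it, fix $U$ and $u$ such that the clause is $\Lambda_Q(U,u)$. We show that the sets $U\cap A$ form a family of the required kind.

Let $T\subseteq A$ be a model of $P$. Let $\mathcal H$ be the set of all $H\subsetneq T$ such that $(H,T)$ is an SE-model of $P$, and put
$$R=\{\leftarrow a: a\in A\setminus T\}\cup\{(T\setminus H)\leftarrow H: H\in\mathcal H\}.$$
This program has no negation, and a subset of $T$ violates it iff that subset is in $\mathcal H$. Thus $T$ is an answer set of $P\cup R$. So $Q\cup R$ has an answer set $X$ with $X\cap A=T$.

Give each name the value of its term in $X$. This satisfies all rule clauses and definitions, so it falsifies some loop clause $\Lambda_Q(U,u)$ of the refutation. By Lemma 1, $(X\setminus U,X)$ is an SE-model of $Q$, and $u\in X\cap U$. Since $X$ is an answer set of $Q\cup R$, the set $X\setminus U$ violates $R$. Hence $T\setminus U\in\mathcal H$, which means that $U\cap A$ is unfounded in $T$ for $P$.

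(b) Let $U_1,\dots,U_\lambda$ be a least family, and let $f_1,\dots,f_\lambda$ be new atoms. For each $i$, add the rule $f_i\leftarrow\mathit{not}\,U_i$. For each $r\in P$ external to $U_i$, add the rule with head $f_i$ and body $B_r^{U_i}$. Finally, add the constraint $\leftarrow f_1,\dots,f_\lambda$.

Let $R$ be a program over $A$, and leave out the constraint for a moment. By the splitting theorem (Lifschitz & Turner, 1994) and Lemma 1, the new rules extend each answer set $T$ of $P\cup R$ by exactly those $f_i$ for which $U_i$ is not unfounded in $T$ for $P$. Since $T$ is a model of $P$, some $f_i$ is missing. The constraint therefore removes nothing, and $Q$ is a replacement.

To refute $Q$, fix $i$ and derive $\neg[B_r^{U_i}]\vee f_i$ for every external $r$. The loop clauses for $U_i$, which are the same in $P$ and $Q$, then give $\neg u\vee f_i$ for every $u\in U_i$. With the clause of $f_i\leftarrow\mathit{not}\,U_i$ we obtain $f_i$. This takes $O(\|P\|^2)$ inferences for each $i$, and the constraint gives the empty clause. □

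Since $\Pi(PHP_j)$ has no models, its value of $\lambda$ is 0. So by Corollary 3, unrestricted replacement is exponentially stronger than rewriting of bounded width.

It is familiar that exponentially many loop formulas may be needed (see Lifschitz & Razborov, 2006). The point of Theorem 5 is that no replacement reduces the number needed for a refutation. We apply this to the Hamiltonian circuit program (Niemelä, 1999), which Lin and Chen used to motivate simplification. For a digraph with initial vertex $o$, its ground rules are
$$\begin{aligned}
hc(e)&\leftarrow\mathit{not}\ other(e),\\
other(e)&\leftarrow hc(e') &&(e\ne e'\text{ have the same tail or the same head}),\\
reached(y)&\leftarrow hc(o,y),\\
reached(y)&\leftarrow hc(x,y),\ reached(x) &&(x\neq o),\\
&\leftarrow\mathit{not}\ reached(y).
\end{aligned}$$
Here $e$, $e'$, $(o,y)$ and $(x,y)$ range over arcs, and the constraint is present for every vertex $y$. The count of subtours below is similar to one used by Kaibel and Weltge (2015) for integer programs.

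**Corollary 4** *For every $j\ge2$, there is a non-Hamiltonian digraph with $3j$ vertices and $6j$ arcs such that every replacement $Q$ for its Hamiltonian circuit program has $s(Q)\ge2^j$.*

**Proof:** The vertices are $a_i,b_i,v_i$ for $i\in\mathbb Z_j$, and $o=a_0$. The arcs are
$$a_i\to a_{i+1},\quad a_i\to v_i,\quad v_i\to a_{i+1},\qquad b_i\to b_{i+1},\quad b_i\to v_i,\quad v_i\to b_{i+1}.$$
A Hamiltonian circuit would have to contain some path $a_i\to v_i\to b_{i+1}$. It could then not enter $a_{i+1}$, so there is no such circuit, and the program has no answer set.

For $S\subseteq\mathbb Z_j$, take the cycle through all $b_i$ and the $v_i$ with $i\in S$, and the cycle through the remaining vertices. Let $T_S$ contain $hc(e)$ for the arcs of these two cycles, $other(e)$ for all other arcs, and all $reached$ atoms. This is a model.

Let $U$ be unfounded in $T_S$. By (1), $T_S\setminus U$ contains the $hc$ and $other$ atoms of $T_S$, and the $reached$ atoms of the cycle through $o$. If it contained one $reached$ atom of the other cycle, it would contain them all and equal $T_S$. So $reached(v_i)\in U$ iff $i\in S$. Different sets $S$ thus need different sets $U$, so $\lambda\ge2^j$. Apply Theorem 5(a). □

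## 7. Concluding Remarks and Future Work

Our classification suggests where the discovery of *k-m-n* conditions should go next. For normal programs, the first proper steps that can shorten refutations exponentially are of types 2-1-1 and 1-1-2, just beyond those treated by Lin and Chen.

The results concern shortest refutations of ground programs. They do not predict the behavior of a particular heuristic, and the programs that exhibit the gains were constructed for that purpose. It remains to find practical ways of choosing useful steps. We also leave open the exact power of unrestricted strongly equivalent replacement *without* auxiliary atoms. By Theorems 2 and 5, its least total cost $\|Q\|+s(Q)$ lies between $\lambda(P)$ and a polynomial in $\|P\|+s^*(P)$.
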